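\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sB}{\mathsf{B}}

\begin{document}
\title{A dichotomy for modal reduction principles\\ on conceptual approximation spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which modal reduction principles have first-order correspondents on conceptual approximation spaces, on conceptual co-approximation spaces, and on arbitrary enriched formal contexts. Over each of these classes, a principle which is neither Sahlqvist nor valid throughout the class is not canonical, has no first-order correspondent even on the finite members, and is coNP-complete to check on them. We prove the corresponding dichotomy for finite, acyclic, length-monotone sets of principles, and for all finite sets of principles over the spaces whose two operators are an interior and a closure operator. In particular, McKinsey's axiom, which is first-order on preorders, is not first-order on reflexive and transitive conceptual approximation spaces.
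\end{abstract}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Conradie, Frittella, Manoorkar, Nazari, Palmigiano, Tzimoulis and Wijnberg \cite{RC} bring Rough Set Theory and Formal Concept Analysis together by lifting Kripke frames to enriched formal contexts. Their central result \cite[Proposition 4.3]{RC} gives first-order correspondents for twelve modal axioms, and motivates their definitions of conceptual approximation and co-approximation spaces. All twelve axioms are {\em modal reduction principles}, that is, sequents $up\vdash vp$ in which $u$ and $v$ are words in $\Box$ and $\Diamond$. In \cite[Section 8]{RC} they raise the question of how far this stability of correspondence under lifting extends.

Later work gives sufficient conditions. Sahlqvist and inductive inequalities are canonical and have first-order correspondents on enriched formal contexts \cite{CP}; see also \cite{Har,PP}. For every Sahlqvist reduction principle, the correspondent is an inclusion of relations which lifts the classical one \cite{MRP}, and there is an analogous theorem for graph-based frames \cite{Graphs}. These results do not say whether any other principle has a correspondent, or acquires one on the subclasses introduced in \cite{RC}. The classical case suggests that many might. Van Benthem's criterion \cite{vB} for a principle to have a (local) correspondent on Kripke frames admits non-Sahlqvist principles, and he shows that on transitive frames {\em every} principle has a correspondent.

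We settle the question on five classes. The table lists the principles which have a first-order correspondent on each of them.
\begin{center}
\begin{tabular}{|p{4.1cm}|p{5.4cm}|c|}
\hline
class & principles with a correspondent & result\\
\hline
enriched formal contexts & Sahlqvist, or $u=v$ & \ref{cor:single}\\
\hline
conceptual approximation spaces; conceptual co-approximation spaces & Sahlqvist, or derivable from the axiom of the class & \ref{thm:approx}\\
\hline
reflexive transitive approximation spaces; sub-delta dense co-approximation spaces & all except those equivalent over the class to $\Box\Diamond p\vdash\Diamond\Box p$ or to $\Box\Diamond p\dashv\vdash\Diamond\Box p$ & \ref{thm:S4}\\
\hline
\end{tabular}
\end{center}
Every other principle fails in three ways: it is not canonical over the axioms of the class, it has no correspondent even on the finite members, and its validity on them is coNP-complete. The last row holds for arbitrary finite sets of principles. The first row is a case of a dichotomy for finite sets which, as rewriting systems, are acyclic and length-monotone (Theorem \ref{thm:sets}). Thus the lifting theorem of \cite{MRP} extends to no further nontrivial reduction principle, and van Benthem's theorem on transitive frames does not lift.

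The model for these negative results is McKinsey's axiom on Kripke frames, which is neither first-order definable \cite{G75} nor canonical \cite{G91}. Colouring problems have been used before to analyse it and its relatives \cite{GHod}, and non-first-order modal properties of finite frames are studied in \cite{BCY}. The additional difficulty here is that the two sides of a principle may overlap in arbitrary ways, and that the background axioms must remain valid. In Section \ref{sec:S4} we also use an idea of Babin and Kuznetsov \cite{BK}, who encode satisfiability as a duality problem in a concept lattice.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes terminology. Section \ref{sec:encoding} gives one criterion which yields all three negative conclusions. We apply it to sets of principles on arbitrary enriched formal contexts in Section \ref{sec:isolated}, to conceptual (co-)approximation spaces in Section \ref{sec:approx}, and to interior and closure operators in Section \ref{sec:S4}. Section \ref{sec:concl} lists what remains open. The routine verifications of first-order interpretability are in Appendix \ref{sec:app}.

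\section{Preliminaries}
\label{sec:prelim}

\subsection{Enriched formal contexts and modal lattices}
\label{ssec:efc}

For $T\subseteq U\times V$, let $T^{(0)}[V']$ be the set of elements of $U$ related to every element of $V'$, and define $T^{(1)}[U']$ symmetrically. A formal context $(A,X,I)$, where $I\subseteq A\times X$, has the Galois maps $B^\uparrow=I^{(1)}[B]$ and $Y^\downarrow=I^{(0)}[Y]$. We write $\val c$ and $\descr c$ for the extension and the intension of a concept $c$. An {\em enriched formal context} is a tuple $\F=(A,X,I,R_\Box,R_\Diamond)$ in which $R_\Box\subseteq A\times X$ and $R_\Diamond\subseteq X\times A$ are {\em $I$-compatible}, meaning that all their rows and columns are Galois-stable. Its complex algebra $\F^+$ is the concept lattice with
\[
\val{\Box c}=R_\Box^{(0)}[\descr c],\qquad \descr{\Diamond c}=R_\Diamond^{(0)}[\val c].
\]

A {\em modal lattice} is a bounded lattice with an operation $\Box$ preserving finite meets and an operation $\Diamond$ preserving finite joins. It is {\em complete} if the lattice is complete and the operations preserve all meets and all joins, respectively. In that case $\Box$ has a left adjoint $\blacklozenge$ and $\Diamond$ has a right adjoint $\blacksquare$. Every $\F^+$ is complete \cite[Lemma 2.8]{RC}. Conversely, let $A$ be a join-dense and $X$ a meet-dense family in a complete modal lattice $\A$, and put
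\begin{equation}\label{eq:rep}
aIx \text{ iff } a\le x,\qquad aR_\Box x\text{ iff } a\le\Box x,\qquad xR_\Diamond a\text{ iff }\Diamond a\le x .
\end{equation}
The adjunctions give $I$-compatibility, and denseness gives $\F^+\cong\A$ (cf.~\cite[Theorem 2.9]{RC}).

The {\em canonical extension} $\A^\delta$ of a modal lattice $\A$ is a complete modal lattice having $\A$ as a subalgebra. Its {\em open} elements are the joins of subsets of $\A$, and its {\em closed} elements are their meets. We use only the following properties \cite{GH}.
\begin{itemize}
\item[(C1)] Every element is a meet of open elements and a join of closed elements.
\item[(C2)] If $S,T\subseteq\A$ and $\bigwedge S\le\bigvee T$ in $\A^\delta$, then the same holds for some finite subsets of $S$ and $T$.
\item[(C3)] Both operators of $\A^\delta$ preserve the meets of down-directed subsets of $\A$ and the joins of up-directed subsets of $\A$. Hence so do their composites.
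\end{itemize}

\subsection{Modal reduction principles}

A {\em word} is a finite string over $\{\Box,\Diamond\}$, and denotes the corresponding composite operator. We write $\varepsilon$ for the empty word, $|w|$ for the length of $w$, and $w_l$ for its $l$-th letter from the left. The {\em principle} $u\le v$ is the sequent $up\vdash vp$. It is {\em Sahlqvist} if $u$ has the form $\Diamond^m\Box^n$ or $v$ has the form $\Box^m\Diamond^n$, with $m,n\geq 0$. So it is non-Sahlqvist exactly when
\begin{equation}\label{eq:ij}
u_iu_{i+1}=\Box\Diamond\quad\text{and}\quad v_jv_{j+1}=\Diamond\Box\qquad\text{for some } i,j .
\end{equation}

Let $\Gamma$ be a set of principles. A {\em step} is a quadruple $(w,s,t,w')$ of words with $s\le t$ in $\Gamma$; it leads from $wsw'$ to $wtw'$. A {\em derivation} is a finite, possibly empty, sequence of consecutive steps. If some derivation leads from $u$ to $v$, then $\Gamma$ {\em derives} $u\le v$, and by monotonicity every modal lattice validating $\Gamma$ validates $u\le v$. Two sets are {\em equivalent} if each derives the members of the other. We call $\Gamma$ {\em acyclic} if no nonempty derivation leads from a word to itself. We call it {\em length-monotone} if $|s|\le|t|$ for all its members $s\le t$, or $|s|\ge |t|$ for all of them.

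\begin{definition}
A finite set $\Gamma$ of principles is {\em tame} if it is equivalent to a finite set of Sahlqvist principles. It is {\em wild} if all of the following hold.
\begin{itemize}
\item[\rm(W1)] For some enriched formal context $\F$, the algebra $\F^+$ validates $\Gamma$ and $(\F^+)^\delta$ does not.
\item[\rm(W2)] No first-order sentence defines, among the finite enriched formal contexts, those which validate $\Gamma$.
\item[\rm(W3)] It is coNP-complete to decide whether a finite enriched formal context validates $\Gamma$.
\end{itemize}
\end{definition}

By \cite{CP}, a tame set is preserved by canonical extensions and has a first-order correspondent on enriched formal contexts. In particular it can be checked in polynomial time, and it is not wild. By \cite{MRP}, its correspondent is a conjunction of lifted inclusions of relations.

Let $w^\partial$ result from $w$ by exchanging $\Box$ and $\Diamond$. The {\em dual} of $s\le t$ is $t^\partial\le s^\partial$. A principle is valid on $\F$ iff its dual is valid on $(X,A,I^{-1},R_\Diamond,R_\Box)$, whose complex algebra is the order dual of $\F^+$. Tameness and wildness are invariant under duality and under equivalence.

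\subsection{The background axioms}

By \cite[Proposition 4.3]{RC}, the classes we need can be specified by principles. {\em Conceptual approximation spaces} are the enriched formal contexts validating $\Box\le\Diamond$, and {\em conceptual co-approximation spaces} are those validating $\Diamond\le\Box$.\footnote{For the latter we use the condition in \cite[Proposition 4.3(12)]{RC}. The two relations are composed in the opposite order in \cite[Definition 4.5]{RC}.} The {\em reflexive and transitive} approximation spaces and the {\em sub-delta and dense} co-approximation spaces are defined, respectively, by
\begin{align*}
\mathsf{S4}&=\{\Box\le\varepsilon,\ \ \varepsilon\le\Diamond,\ \ \Box\le\Box\Box,\ \ \Diamond\Diamond\le\Diamond\},\\
\mathsf{coS4}&=\{\Diamond\le\varepsilon,\ \ \varepsilon\le\Box,\ \ \Diamond\le\Diamond\Diamond,\ \ \Box\Box\le\Box\}.
\end{align*}
All these axioms are Sahlqvist, so the classes are first-order definable. Consequently, if adding $u\le v$ to the axioms of one of the classes gives a wild set, then (W2) and (W3) hold for $u\le v$ relative to that class.

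\section{Satisfiability problems as enriched formal contexts}
\label{sec:encoding}

This section reduces wildness to the existence of a suitable representation of satisfiability problems. Finite problems will give (W2) and (W3), and a single infinite problem will give (W1).

An {\em instance} is a triple $\cI=(Z,\cC,\cD)$, where $Z$ is a nonempty set and each of $\cC$ and $\cD$ is a cover of $Z$ by nonempty subsets. We regard it as a structure with three disjoint sorts and two membership relations. For $Q\subseteq Z$, let
\[
\cC(Q)=\{C\in\cC\mid C\cap Q\ne\varnothing\},\qquad \cD(Q)=\{D\in\cD\mid D\subseteq Q\}.
\]
The first map preserves unions and the second preserves intersections. A {\em solution} is a set $Q$ with $\cC(Q)=\cC$ and $\cD(Q)=\varnothing$.

\begin{definition}
Let $\Gamma$ derive $u\le v$, and fix factorizations $u=u'u''$ and $v=v'v''$. An {\em encoding} for $\Gamma$ assigns an enriched formal context $\F_\cI$ to every instance $\cI$ so that the following hold.
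\begin{itemize}
\item[\rm(E1)] $\F_\cI$ is first-order interpretable in $\cI$, uniformly in $\cI$. That is, its two sorts are finite disjoint unions of definable sets of tuples, and its relations are definable, by formulas independent of $\cI$.
\item[\rm(E2)] If $\cI$ has no solution, then $\F_\cI$ validates $\Gamma$.
\item[\rm(E3)] There are a monotone map $e:\cP(Z)\to\F_\cI^+$ and elements $g,h\in\F^+_\cI$ such that $u'g\nleq v'h$ and, for all $Q,Q'\subseteq Z$,
\begin{align*}
\cC(Q)\cup\cC(Q')=\cC\quad&\text{implies}\quad g\le u''e(Q)\vee u''e(Q'),\\
\cD(Q)\cap\cD(Q')=\varnothing\quad&\text{implies}\quad v''e(Q)\wedge v''e(Q')\le h .
\end{align*}
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:enc}
A finite set $\Gamma$ of principles which has an encoding is wild.
\end{lemma}

\begin{proof}
If $Q$ is a solution, then (E3) with $Q'=Q$ gives $u'g\le ue(Q)$ and $ve(Q)\le v'h$, so $ue(Q)\nleq ve(Q)$. With (E2), this shows that $\F_\cI$ validates $\Gamma$ iff $\cI$ has no solution.

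Take both $\cC$ and $\cD$ to be the edge set of a finite hypergraph with no empty edge and no isolated vertex. The solutions are then the proper $2$-colourings. Hypergraph $2$-colourability is NP-complete \cite[Problem SP4]{GJ}, and $\F_\cI$ is computable in polynomial time by (E1). So validity of $\Gamma$ is coNP-hard. It is in coNP because a refuting concept can be guessed and checked. This proves (W3). By (E1), a sentence violating (W2) would yield a first-order sentence distinguishing the cycles of even length from those of odd length. The usual Ehrenfeucht--Fra\"{\i}ss\'e argument (cf.~\cite{Lib}) shows that there is none.

For (W1), let $Z$ consist of distinct elements $a_n,b_n$ for $n\in\mathbb N$. Let $\cD$ consist of the sets $\{a_m,b_n\}$ with $m\le n$. Let $\cC$ consist of $\{a_m\mid m\in\mathbb N\}$ and the sets
\[
C_n=\{a_m\mid m<n\}\cup\{b_m\mid m\ge n\}\qquad(n\in\mathbb N).
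\]
If $\cC(Q)=\cC$, there is a least $n$ with $a_n\in Q$. Since $Q$ meets $C_n$, it contains some $b_m$ with $m\ge n$, so $\cD(Q)\neq\varnothing$. Thus there is no solution, and $\A=\F_\cI^+$ validates $\Gamma$. Put
\begin{align*}
K_n&=\{a_m\mid m\ge n\},& K'_n&=K_n\cup\{b_m\mid m\in\mathbb N\},\\
O_n&=\{b_m\mid m\le n\},& O'_n&=O_n\cup\{a_m\mid m\in\mathbb N\}.
\end{align*}
Every member of $\cC$ contains $a_n$ or $b_n$, so $\cC(K_n)\cup\cC(O_n)=\cC$. Also $K'_{n+1}\cap O'_n=K_{n+1}\cup O_n$ includes no member of $\cD$, so $\cD(K'_{n+1})\cap\cD(O'_n)=\varnothing$. Computing in $\A^\delta$, let
\[
y=\bigwedge_n e(K_n)\vee\bigvee_n e(O_n),\qquad y'=\bigwedge_n e(K'_n)\wedge\bigvee_n e(O'_n).
\]
The inclusions $K_n\subseteq K'_n$, $K_0\subseteq O'_0$, $O_m\subseteq K'_n$ and $O_n\subseteq O'_n$ give $y\le y'$.

By monotonicity and (C3),
\[
u''y\ \ge\ \bigwedge_n u''e(K_n)\vee\bigvee_n u''e(O_n).
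\]
Let $o$ be an open element above $u''y$. The sets $K_n$ decrease, so (C2) gives $o\ge u''e(K_n)$ for some $n$. Since also $o\ge u''e(O_n)$, (E3) gives $o\ge g$. Hence $u''y\ge g$ by (C1). Dually, a closed element below $v''y'$ is below $v''e(O'_n)$ for some $n$, and is below $v''e(K'_{n+1})$, so it is below $h$. Hence $v''y\le v''y'\le h$. Therefore $u'g\le uy$ and $vy\le v'h$, and so $uy\nleq vy$.
\end{proof}

\section{Sets of principles on enriched formal contexts}
\label{sec:isolated}

We now construct an encoding for every finite length-monotone set containing a non-Sahlqvist principle with only one derivation. The points of the construction are indexed by words. An ordering of the points enforces every principle at every point, with the single exception of the chosen principle at the root.

\subsection{Isolated principles}

\begin{definition}
For a member $u\le v$ of $\Gamma$, the step $(\varepsilon,u,v,\varepsilon)$ and the derivation consisting of this step alone are called {\em basic}. The member is {\em isolated} in $\Gamma$ if the basic derivation is the only derivation from $u$ to $v$.
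\end{definition}

\begin{proposition}\label{prop:isolated}
A finite length-monotone set $\Gamma$ with an isolated non-Sahlqvist member $u\le v$ is wild.
\end{proposition}

\begin{proof}
By duality, assume that $|s|\le|t|$ for all members $s\le t$. Let $N=|v|$, choose $i,j$ as in \eqref{eq:ij}, and factorize $u$ and $v$ with $|u'|=i$ and $|v'|=j$. Write $w\prec w'$ if there is a nonempty derivation from $w$ to $w'$ other than the basic derivation of $u\le v$. Isolation gives $u\ne v$ and $u\nprec v$. It also gives $u\nprec u$, since the basic step could be appended to a derivation from $u$ to $u$. Fix an instance $\cI$.

{\em The points.} For $0\le l\le N$, let $T^\cC_l$ be $\{\ast\}$, $\cC$ or $Z$, according as $l<i$, $l=i$ or $l>i$. Between consecutive levels put the arrows $\ast\to\ast$, $\ast\to C$, $C\to z$ for $z\in C$, and $z\to z$, as applicable. Define $T^\cD_l$ in the same way from $\cD$ and $j$. Put
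\[
W_w=\{w\}\times T^\cC_{|w|}\times T^\cD_{|w|}\quad\text{if } |w|\le N,\qquad W_w=\{\infty\}\quad\text{if }|w|>N,
\]
and let $W$ be the union of these sets. The {\em root} $\rho$ is the only point of $W_\varepsilon$.

Let $\circ$ be a letter. If $|w|<N$, the $\circ$-successors of $(w,\sigma,\tau)$ are the points $(w{\circ},\sigma',\tau')$ with $\sigma\to\sigma'$ and $\tau\to\tau'$. Every other point has $\infty$ as its only $\circ$-successor. For $P\subseteq W$, let $\Box P$ consist of the points all of whose $\Box$-successors are in $P$, and $\Diamond P$ of the points with a $\Diamond$-successor in $P$. A point of $W_w$ has at least one $\circ$-successor, and all its $\circ$-successors are in $W_{w\circ}$. Hence, for $\xi\in W_w$ and any word $s$,
\begin{equation}\label{eq:serial}
W_{ws}\subseteq P\ \Longrightarrow\ \xi\in sP\ \Longrightarrow\ P\cap W_{ws}\ne\varnothing .
\end{equation}
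Moreover, whether $\xi\in sP$ depends only on $P\cap W_{ws}$.

For $Q\subseteq Z$ put $U_Q=\{(u,z,\tau)\in W_u\mid z\in Q\}$ and $V_Q=\{(v,\sigma,z)\in W_v\mid z\in Q\}$. Membership in $U_Q$ ignores the $T^\cD$-coordinate, and the $T^\cC$-coordinate branches only at the letters $u_i=\Box$ and $u_{i+1}=\Diamond$. The situation for $V_Q$ is symmetric. Therefore
\begin{align}
(u',C,\tau)\in u''U_Q&\text{ iff }C\in\cC(Q),& \rho\in uU_Q&\text{ iff }\cC(Q)=\cC,\label{eq:U}\\
(v',\sigma,D)\in v''V_Q&\text{ iff }D\in\cD(Q),& \rho\in vV_Q&\text{ iff }\cD(Q)\ne\varnothing.\label{eq:V}
\end{align}

{\em The order.} Let $\xi\sqsubseteq\eta$ hold in the following cases:
\begin{enumerate}
\item $\xi=\eta$ or $\eta=\infty$;
\item $\xi=(w,\sigma,\tau)$ and $\eta=(w',\sigma',\tau')$, where $w\prec w'$;
\item $\xi=(u,z,\tau)$ and $\eta=(v,\sigma,z)$, with the same $z\in Z$.
\end{enumerate}
A concatenation of two nonempty derivations is not basic, so $\sqsubseteq$ is a preorder. Since steps do not shorten words,
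\begin{equation}\label{eq:lex}
w\prec w'\quad\text{implies}\quad \xi\sqsubseteq\eta\ \text{ for all }\xi\in W_w,\ \eta\in W_{w'},
\end{equation}
for words of any length.

Suppose $\xi\sqsubseteq\eta$ and $\xi\ne\eta$. We claim that every $\circ$-successor of $\xi$ is below every $\circ$-successor of $\eta$. This is clear if $\eta=\infty$. Otherwise a nonempty derivation leads from the word $w$ of $\xi$ to the word $w'$ of $\eta$. Appending $\circ$ to its steps shows that $w{\circ}\prec w'{\circ}$, and \eqref{eq:lex} applies. By the claim, $\Box$ and $\Diamond$ map up-sets to up-sets. So the up-sets form a complete modal lattice. It is the complex algebra of a context $\F_\cI$ satisfying (E1) (cf.~Appendix \ref{ssec:appA}).

{\em Condition} (E2). Suppose that $\cI$ has no solution. Let $s\le t$ be in $\Gamma$, let $P$ be an up-set, and let $\xi\in W_w\cap sP$. If the step $(w,s,t,\varepsilon)$ is not the basic step of $u\le v$, then $ws\prec wt$. In this case $P$ meets $W_{ws}$ by \eqref{eq:serial}, so it includes $W_{wt}$ by \eqref{eq:lex}, and so $\xi\in tP$.

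In the remaining case, $\rho\in uP$ and we must show that $\rho\in vP$. Let $Q$ be the set of those $z$ such that $(u,z,\tau)\in P$ for some $\tau$. Then $P\cap W_u\subseteq U_Q$, so $\cC(Q)=\cC$ by \eqref{eq:U}. As $Q$ is not a solution, $\cD(Q)\neq\varnothing$. Clause 3 gives $V_Q\subseteq P$, and hence $\rho\in vP$ by \eqref{eq:V}.

{\em Condition} (E3). Put
\[
e(Q)=U_Q\cup V_Q\cup\{\infty\}\cup\bigcup_{u\prec w}W_w .
\]
Since $u\neq v$, $u\nprec u$ and $u\nprec v$, we have $e(Q)\cap W_u=U_Q$ and $e(Q)\cap W_v=V_Q$. In particular, $e(Q)$ is upward closed under clause 3. It is upward closed under clause 2 as well: if $(w,\sigma,\tau)\in e(Q)$, then some derivation leads from $u$ to $w$, and so $w\prec w'$ implies $u\prec w'$.

Let $g$ be the up-set generated by $W_{u'}$, and let $h$ be the largest up-set disjoint from $W_{v'}$. By \eqref{eq:serial}, $\rho\in u'g\setminus v'h$. If $\cC(Q)\cup\cC(Q')=\cC$, then the up-set $u''e(Q)\cup u''e(Q')$ includes $W_{u'}$ by \eqref{eq:U}, and hence includes $g$. If $\cD(Q)\cap\cD(Q')=\varnothing$, then the up-set $v''e(Q)\cap v''e(Q')$ is disjoint from $W_{v'}$ by \eqref{eq:V}, and hence is included in $h$. Lemma \ref{lem:enc} now applies.
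\end{proof}

\subsection{The dichotomy}

\begin{lemma}\label{lem:context}
Let $u\le v$ belong to a length-monotone set. In a derivation from $u$ to $v$, every step which uses $u\le v$ is basic.
\end{lemma}

\begin{proof}
Let the step be $(w,u,v,w')$. If steps do not shorten words, then $|wvw'|\le|v|$. If they do not lengthen words, then $|wuw'|\le|u|$. In both cases $w=w'=\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:sets}
Let $\Gamma$ be a finite, acyclic and length-monotone set of principles, and let $\Gamma_0$ be a minimal subset of $\Gamma$ equivalent to $\Gamma$. If every member of $\Gamma_0$ is Sahlqvist, then $\Gamma$ is tame. Otherwise $\Gamma$ is wild.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:isolated}, it suffices to show that each member $u\le v$ of $\Gamma_0$ is isolated in $\Gamma_0$. By minimality, a $\Gamma_0$-derivation from $u$ to $v$ has a step which uses $u\le v$. This step is basic by Lemma \ref{lem:context}. The parts before and after it lead from $u$ to $u$ and from $v$ to $v$, so both are empty.
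\end{proof}

The theorem applies, for instance, to every finite set whose members all strictly lengthen words, or all strictly shorten them.

\begin{corollary}\label{cor:single}
A single principle $u\le v$ is tame if it is Sahlqvist or $u=v$, and is wild otherwise.
\end{corollary}

\begin{proof}
If $u=v$, the principle is equivalent to the empty set. Otherwise it is not, and it is acyclic: replacing $u$ by $v$ changes the length of a word, or else its lexicographic position, always in the same direction.
\end{proof}

\begin{example}
On Kripke frames, the principle $\Box\Diamond\Box\le\Diamond\Diamond\Box$ fails at every point without successors and holds at every other point. So it defines seriality, as does $\Box\le\Diamond$. On enriched formal contexts, $\Box\le\Diamond$ defines the conceptual approximation spaces, whereas $\Box\Diamond\Box\le\Diamond\Diamond\Box$ is wild.
\end{example}

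\section{Conceptual (co-)approximation spaces}
\label{sec:approx}

Throughout this section, $\theta$ is one of the self-dual principles $\Box\le\Diamond$ and $\Diamond\le\Box$. It derives $s\le t$ iff $|s|=|t|$ and, at each position $l$, either $s_l=t_l$ or $s_l\le t_l$ is $\theta$. If $\theta$ derives the converse of $u\le v$, then $u\le v$ is not isolated in $\{\theta,u\le v\}$, and a second construction is needed.

\begin{proposition}\label{prop:cyclic}
If $u\le v$ is not Sahlqvist, $u\ne v$, and $\theta$ derives $v\le u$, then $\{\theta,u\le v\}$ is wild.
\end{proposition}

\begin{proof}
Let $n=|u|=|v|$. Call a position $l$ {\em common} if $u_l=v_l$, and {\em split} otherwise. At a split position, $v_l\le u_l$ is $\theta$. Choose $i,j$ as in \eqref{eq:ij}, and factorize with $|u'|=i$ and $|v'|=j$. Duality preserves the hypotheses and exchanges $i$ and $j$.
\begin{itemize}
\item[(A)] If $\theta$ is $\Box\le\Diamond$, then $i$ and $j$ are common, and hence distinct. We assume $j<i$, and call $j,i,i+1$ the {\em special} positions.
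\item[(B)] If $\theta$ is $\Diamond\le\Box$, then $i+1$ and $j+1$ are common, and hence distinct. We assume $i<j$, and call $i,i+1,j+1$ the {\em special} positions.
\end{itemize}
The only special position which can be split is $i+1$ in case (A), and $i$ in case (B). Let $k$ be that position if it is split, and any split position otherwise.

We say that a map between complete lattices has {\em type} $\Box$ if it preserves nonempty meets, and {\em type} $\Diamond$ if it preserves nonempty joins. Identity maps and constant maps have both types. We write $[\,\cdot\,]\in\mathbf 2$ for the truth value of a statement. Fix an instance $\cI$.

{\em A chain of maps.} We define maps $H_l:E_l\to E_{l-1}$ for $1\le l\le n$, where $E_n=\cP(Z)^2$ and $E_0=\mathbf 2$. If $l$ is not special, $H_l$ is an identity map. In case (A), the other maps and their codomains are
\begin{align*}
H_{i+1}(Q,Q')&=(\cC(Q),Q')&&\in\cP(\cC)\times\cP(Z),\\
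H_i(c,Q')&=([c=\cC],\cD(Q'))&&\in\mathbf 2\times\cP(\cD),\\
H_j(b,d)&=b\vee[d\neq\varnothing]&&\in\mathbf 2 .
\end{align*}
In case (B), add a new greatest element $\star$ to $\cP(\cC)$, and put
\begin{align*}
H_{j+1}(Q,Q')&=(Q,\cD(Q'))&&\in\cP(Z)\times\cP(\cD),\\
H_{i+1}(Q,d)&=\begin{cases}\cC(Q)&\text{if }d=\varnothing\\ \star&\text{otherwise}\end{cases}&&\in\cP(\cC)\cup\{\star\},\\
H_i(c)&=[c\ge\cC]&&\in\mathbf 2 .
\end{align*}
Each $H_l$ has type $u_l$. If $l\ne k$ it also has type $v_l$, because then $l$ is common or $H_l$ is an identity map. We also need a map $H'_k\le H_k$ of type $v_k$. If $k$ is not special, it is the identity. Otherwise $H'_k(Q,Q')=(\varnothing,Q')$ in case (A), and $H'_k(c)=[c=\star]$ in case (B). All these maps preserve least elements, and in both cases
\begin{align}
H_1\cdots H_n(Q,Q)&=[\cC(Q)=\cC]\vee[\cD(Q)\ne\varnothing],\label{eq:hi}\\
H_1\cdots H_{k-1}H'_kH_{k+1}\cdots H_n(\varnothing,Q)&=[\cD(Q)\ne\varnothing].\label{eq:lo}
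\end{align}

{\em The modal lattice.} We run these two computations side by side, and let the letter at position $k$ select one of them. Put
\[
B_l=E_l\quad(l<k),\qquad B_l=\{(b,b')\in E_l^2\mid b\le b'\}\quad(k\le l<n),
\]
and let $B_n\cong\cP(Z)$ consist of the pairs $\widehat Q=((\varnothing,Q),(Q,Q))$. Nonempty meets and joins of pairs are computed entrywise. We call $b$ and $b'$ the {\em lower} and {\em upper} entries of $(b,b')$; for $l<k$, both terms refer to the element itself.

Define $\Box_l,\Diamond_l:B_l\to B_{l-1}$ as follows.
\begin{itemize}
\item For $l\ne k$, the letters $u_l$ and $v_l$ act as $H_l$, entrywise if $l>k$.
\item The letter $u_k$ acts as $(b,b')\mapsto H_k(b')$, and $v_k$ acts as $(b,b')\mapsto H'_k(b)$.
\item At a common position, the remaining letter acts as a constant. Its value is the least element of $B_{l-1}$ if that letter is the left side of $\theta$, and the greatest element otherwise.
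\end{itemize}
Then $\Box_l$ and $\Diamond_l$ have types $\Box$ and $\Diamond$, and they satisfy $\theta$. Let $\overline B_l$ be $B_l$ with new bounds $\bot$ and $\top$ adjoined, and let the maps preserve these. Now $\Box_l$ preserves all meets and $\Diamond_l$ all joins. On
\[
\A=\overline B_0\times\dots\times\overline B_n\times\{\bot,\top\}
\]
define, for each letter $\circ$,
\[
({\circ}y)_{l-1}={\circ_l}(y_l)\quad(1\le l\le n),\qquad ({\circ}y)_n=({\circ}y)_{n+1}=y_{n+1}.
\]
This is a complete modal lattice validating $\theta$. It is the complex algebra of a context $\F_\cI$ satisfying (E1) (cf.~Appendix \ref{ssec:appA}).

{\em Condition} (E2). Since $u$ and $v$ have length $n$, we have $(uy)_l=(vy)_l=y_{n+1}$ for all $l\ge1$. If $y_n\in\{\bot,\top\}$, then also $(uy)_0=(vy)_0$. If $y_n=\widehat Q$, then $(uy)_0$ and $(vy)_0$ are given by \eqref{eq:hi} and \eqref{eq:lo}, and they agree unless $Q$ is a solution.

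{\em Condition} (E3). Let $e(Q)$ have $\widehat Q$ in coordinate $n$ and $\bot$ elsewhere. The upper entry of $(u''e(Q))_i$ is $(\cC(Q),Q)$ in case (A), and is at least $\cC(Q)$ in case (B). Let $\gamma\in E_i$ be $(\cC,\varnothing)$ in case (A) and $\cC$ in case (B). Let $g_i$ be the least element of $B_i$ with upper entry $\gamma$, and let the other coordinates of $g$ be $\bot$. Then the first implication of (E3) holds, and $(u'g)_0=H_1\cdots H_i(\gamma)=1$.

The lower entry of $(v''e(Q))_j$ is $(0,\cD(Q))$ in case (A), and $(\varnothing,\cD(Q))$ in case (B). Let $h_j$ be the greatest element of $B_j$ whose lower entry is the least element of $E_j$, and let the other coordinates of $h$ be $\top$. Then the second implication holds. Moreover $(v'h)_0=0$, since the $H_l$ and $H'_k$ preserve least elements. So $u'g\nleq v'h$, and Lemma \ref{lem:enc} applies.
\end{proof}

\begin{theorem}\label{thm:approx}
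Let $\theta$ be $\Box\le\Diamond$ or $\Diamond\le\Box$, and let $u\le v$ be any principle. The set $\{\theta,u\le v\}$ is tame if $u\le v$ is Sahlqvist or is derived by $\theta$. Otherwise it is wild.
\end{theorem}

\begin{proof}
The first claim is immediate. Suppose that $u\le v$ is neither Sahlqvist nor derived by $\theta$. By Proposition \ref{prop:cyclic}, we may assume that $\theta$ does not derive $v\le u$.

The set is length-monotone. A derivation from $u$ to $v$ must use $u\le v$, and by Lemma \ref{lem:context} each use is basic. There is only one use, since the steps between two consecutive uses would derive $v\le u$ from $\theta$. No step precedes or follows it, since $\{\theta\}$ is acyclic. So $u\le v$ is isolated, and Proposition \ref{prop:isolated} applies.
\end{proof}

\section{Interior and closure operators}
\label{sec:S4}

In this section $\sB$ is $\mathsf{S4}$ or $\mathsf{coS4}$, and we classify all finite extensions of $\sB$. Everything turns on the McKinsey and Geach principles
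\[
\sM:\ \Box\Diamond\le\Diamond\Box,\qquad\qquad \sG:\ \Diamond\Box\le\Box\Diamond ,
\]
of which the second is Sahlqvist.

\subsection{McKinsey's axiom}

In the context below, a solution appears as a concept which lies above no member of one family of concepts and below no member of another, as in \cite{BK}. The modal relations are relativizations of the incidence relation, in the sense of \cite[Section 5.3]{RC}.

\begin{proposition}\label{prop:M}
If a finite set $\Gamma$ derives $\sM$, and all its members are derived by $\sB\cup\{\sM,\sG\}$, then $\Gamma$ is wild.
\end{proposition}

\begin{proof}
We give encodings with $u'=v''=\Box$ and $u''=v'=\Diamond$. Fix an instance $\cI$.

{\em The case $\sB=\mathsf{S4}$.} Let $A$ be the disjoint union of $\cD$, $Z$ and $\cC$, and let $X=\{\bar a\mid a\in A\}$ be a copy of $A$. The table gives the condition for an object to have a feature.
\[
\begin{array}{c|ccc}
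I&\bar D'&\bar z'&\bar C'\\ \hline
D& D\ne D'& z'\notin D&\text{never}\\
z&\text{never}& z\ne z'& z\notin C'\\
C&\text{never}&\text{never}& C\ne C'
\end{array}
\]
By the first column, every proper subset of $\cD$ is Galois-stable. By the last row, so is every proper subset of $\bar\cC$. In particular $\bot=(\varnothing,X)$ and $\top=(A,\varnothing)$. Since $\cD$ and $\cC$ cover $Z$, no feature is shared by all objects in $\cD$, and no object has all features in $\bar\cC$. Define
\[
aR_\Box x\ \text{ iff }\ aIx\text{ and }a\in\cD,\qquad xR_\Diamond a\ \text{ iff }\ aIx\text{ and }x\in\bar\cC .
\]
Each $R_\Box^{(0)}[x]$ is a proper subset of $\cD$, and each $R_\Box^{(1)}[a]$ is $a^\uparrow$ or $\varnothing$. So $R_\Box$ is $I$-compatible, and symmetrically so is $R_\Diamond$. This defines $\F_\cI$, and (E1) is evident. We have
\[
\val{\Box c}=\val c\cap\cD\quad(c\neq\top),\qquad \descr{\Diamond c}=\descr c\cap\bar\cC\quad(c\ne\bot),
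\]
so $\F_\cI$ validates $\mathsf{S4}$.

If $\val c$ misses $\cD$, then $\Box c=\bot$ and $\Diamond\Box c=\bot$. If $\val c$ meets $\cD$, then so does $\val{\Box c}$. No object in $\cD$ has a feature in $\bar\cC$, so in this case $\Diamond\Box c=\top$. Symmetrically, $\Box\Diamond c$ is $\top$ if $\descr c$ misses $\bar\cC$, and is $\bot$ otherwise. It follows that $\sG$ is valid, and that $\sM$ fails at $c$ only if $\val c$ misses $\cD$ and $\descr c$ misses $\bar\cC$.

Such a concept $c$ is neither $\top$ nor $\bot$, so $\val c$ and $\descr c$ are nonempty. The table then forces $\val c=Q$ and $\descr c=\{\bar z\mid z\in Z\setminus Q\}$ for some $Q\subseteq Z$. Each $C$ meets $Q$, since $\bar C\notin\descr c$. Each $D$ meets $Z\setminus Q$, since $D\notin\val c$. So $Q$ is a solution, which proves (E2).

For (E3), let $e(Q)=(Q^{\uparrow\downarrow},Q^\uparrow)$, $g=\top$ and $h=\bot$. Then $\Box g=\top\nleq\bot=\Diamond h$. If $\cC(Q)\cup\cC(Q')=\cC$, the intension of $e(Q)\vee e(Q')$ misses $\bar\cC$, and so
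\begin{equation}\label{eq:top}
\Diamond e(Q)\vee\Diamond e(Q')=\Diamond(e(Q)\vee e(Q'))=\top .
\end{equation}
If $D\in\val{e(Q)}$, then $DI\bar z$ for all $z\in Z\setminus Q$, that is, $D\subseteq Q$. So if $\cD(Q)\cap\cD(Q')=\varnothing$, the extension of $e(Q)\wedge e(Q')$ misses $\cD$, and
\begin{equation}\label{eq:bot}
\Box e(Q)\wedge\Box e(Q')=\Box(e(Q)\wedge e(Q'))=\bot .
\end{equation}

{\em The case $\sB=\mathsf{coS4}$.} Let $\A$ be the complex algebra just constructed, and put
\[
\A^\sharp=\{\vec c\in\A^4\mid c_2\le\Box c_1,\quad \Diamond c_1\le c_3,\quad \Diamond c_2\le c_4\le\Box c_3\}.
\]
This set is closed under all meets and joins of $\A^4$. Define
\[
\Box^\sharp\vec c=(c_1,\Box c_1,c_3,\Box c_3),\qquad \Diamond^\sharp\vec c=(c_1,c_2,\Diamond c_1,\Diamond c_2).
\]
Both values lie in $\A^\sharp$, because $\sG$ gives $\Diamond c_2\le\Diamond\Box c_1\le\Box\Diamond c_1\le\Box c_3$. The operator $\Box^\sharp$ preserves all meets and is inflationary and idempotent. The operator $\Diamond^\sharp$ preserves all joins and is deflationary and idempotent. So $\A^\sharp$ is a complete modal lattice validating $\mathsf{coS4}$. It is the complex algebra of a context satisfying (E1) (cf.~Appendix \ref{ssec:appB}). Condition (E2) follows from the first case, since
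\[
\Box^\sharp\Diamond^\sharp\vec c=(c_1,\Box c_1,\Diamond c_1,\Box\Diamond c_1),\qquad
\Diamond^\sharp\Box^\sharp\vec c=(c_1,\Box c_1,\Diamond c_1,\Diamond\Box c_1).
\]
For (E3), take
\[
e^\sharp(Q)=(e(Q),\bot,\Diamond e(Q),\bot),\qquad g=(\bot,\bot,\top,\bot),\qquad h=(\top,\bot,\top,\top).
\]
The two implications follow from \eqref{eq:top} in the third coordinate and \eqref{eq:bot} in the second. The fourth coordinates of $\Box^\sharp g$ and $\Diamond^\sharp h$ are $\top$ and $\bot$, so $\Box^\sharp g\nleq\Diamond^\sharp h$. In both cases, Lemma \ref{lem:enc} applies.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:S4}
Let $\sB$ be $\mathsf{S4}$ or $\mathsf{coS4}$, and let $\Gamma\supseteq\sB$ be a finite set of principles. If $\Gamma$ is equivalent to $\sB\cup\{\sM\}$ or to $\sB\cup\{\sM,\sG\}$, then it is wild. Otherwise it is tame.
\end{theorem}

\begin{proof}
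The first claim follows from Proposition \ref{prop:M}. For the second, write $\mathsf i$ for the letter which $\sB$ makes an interior operator, and $\mathsf c$ for the other letter. We argue modulo $\sB$. As in Kuratowski's theorem \cite{Kur}, we have $\mathsf{ii}=\mathsf i$, $\mathsf{cc}=\mathsf c$, $\mathsf{icic}=\mathsf{ic}$ and $\mathsf{cici}=\mathsf{ci}$. So we may assume that each side of each member of $\Gamma\setminus\sB$ is $\varepsilon$, $\mathsf i$, $\mathsf c$, or one of the four {\em mixed} words $\mathsf{ic},\mathsf{ci},\mathsf{ici},\mathsf{cic}$. Each of these seven words lies between $\mathsf i$ and $\mathsf c$, and each mixed word lies between $\mathsf{ici}$ and $\mathsf{cic}$.

The three principles in each of the following rows are equivalent:
\[
\begin{array}{lll}
\mathsf{ic}\le\mathsf{ci},\qquad&\mathsf{ic}\le\mathsf{ici},\qquad&\mathsf{cic}\le\mathsf{ci};\\
\mathsf{ci}\le\mathsf{ic},&\mathsf{ci}\le\mathsf{ici},&\mathsf{cic}\le\mathsf{ic}.
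\end{array}
\]
Indeed, the first entry gives the other two on multiplying by $\mathsf i$ or $\mathsf c$, on the left in the first row and on the right in the second. The converses follow from the bounds on mixed words. One row begins with $\sM$ and the other with $\sG$. The principle $\mathsf{cic}\le\mathsf{ici}$ is equivalent to $\{\sM,\sG\}$, and all other principles between mixed words follow from $\sB$.

Both sides of a non-Sahlqvist principle contain both letters. Hence $\Gamma$ is tame, or else is equivalent to $\sB\cup\Gamma_0\cup\{\sM\}$, where $\Gamma_0$ consists of Sahlqvist principles between the seven words. Consider the second case.

Suppose first that every member $s\le t$ of $\Gamma_0$ has $s=\mathsf i$, or $t=\mathsf c$, or $s=t=\varepsilon$, or two mixed sides. Then $\Gamma$ is equivalent to one of the two wild sets.

Otherwise some member $s\le t$ of $\Gamma_0$ is of one of the following two kinds.
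\begin{itemize}
\item $s\in\{\varepsilon,\mathsf c\}$, and $t$ is $\mathsf i$ or mixed. Then $\sB\cup\Gamma_0$ derives $\varepsilon\le\mathsf{cic}$, and hence $\mathsf c=\mathsf{cic}$. As $\sM$ is equivalent to $\mathsf{cic}\le\Diamond\Box$, it can be replaced by the Sahlqvist principle $\mathsf c\le\Diamond\Box$.
\item $t\in\{\varepsilon,\mathsf i\}$, and $s$ is $\mathsf c$ or mixed. Then $\sB\cup\Gamma_0$ derives $\mathsf{ici}\le\varepsilon$, and hence $\mathsf{ici}=\mathsf i$. As $\sM$ is equivalent to $\Box\Diamond\le\mathsf{ici}$, it can be replaced by the Sahlqvist principle $\Box\Diamond\le\mathsf i$.
\end{itemize}
In both cases $\Gamma$ is tame.
\end{proof}

\begin{corollary}
McKinsey's axiom has no first-order correspondent on the finite reflexive and transitive conceptual approximation spaces, and its validity on them is coNP-complete. The variety of modal lattices defined by $\mathsf{S4}\cup\{\sM\}$ is not closed under canonical extensions.
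\end{corollary}

\section{Conclusions and further directions}
\label{sec:concl}

\paragraph{The reach of lifting.} For the sets covered by Theorems \ref{thm:sets}, \ref{thm:approx} and \ref{thm:S4}, four properties coincide: equivalence to Sahlqvist principles, canonicity, first-order definability, and first-order definability on finite contexts. Unless $\mathrm P=\mathrm{NP}$, they also coincide with checkability in polynomial time. Within these families, the principles to which the lifting method of \cite{RC,MRP} applies therefore account for all first-order conditions and, under the same assumption, for all tractable ones.

\paragraph{Other background axioms.} We have not classified the principles over spaces which are only reflexive, only transitive, or symmetric, nor over their co-approximation counterparts. Proposition \ref{prop:M} does show that $\sM$ is wild over every subset of $\mathsf{S4}$ and of $\mathsf{coS4}$. A full classification would have to deal with derivations which both lengthen and shorten words.

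\paragraph{Kripke frames.} All our constructions use the freedom to choose $R_\Box$ and $R_\Diamond$ separately. They do not decide which reduction principles are canonical in classical modal logic, where the two operators come from a single relation.

\appendix
\section{Proofs of interpretability}
\label{sec:app}

\subsection{Condition (E1) in Propositions \ref{prop:isolated} and \ref{prop:cyclic}}
\label{ssec:appA}

Suppose that a complete modal lattice consists of the up-sets of a preorder $(W,\sqsubseteq)$ which is interpretable in $\cI$. Suppose also that membership in $\Box P$ and in $\Diamond P$ is first-order definable from $\cI$ and $P$, all uniformly in $\cI$. The principal up-sets ${\uparrow}a$ are join-dense, and the sets $W\setminus{\downarrow}x$ are meet-dense. So \eqref{eq:rep} gives a context with both sorts equal to $W$, in which
\[
aIx\text{ iff }a\not\sqsubseteq x,\qquad aR_\Box x\text{ iff }a\in\Box(W\setminus{\downarrow}x),\qquad xR_\Diamond a\text{ iff }x\notin\Diamond({\uparrow}a).
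\]
These relations are first-order definable, so (E1) holds.

In Proposition \ref{prop:isolated}, $W$ is a fixed finite union of products of singletons and sorts of $\cI$. The restriction of $\prec$ to words of length at most $N$ is a finite relation which does not depend on $\cI$. Hence the preorder and the successor relations are definable.

In Proposition \ref{prop:cyclic}, the lattice is built from the powersets of $Z$, $\cC$, $\cD$ and a singleton by a fixed sequence of operations. A powerset is the up-set lattice of an antichain. Products of lattices correspond to disjoint unions of posets. Adjoining a greatest or a least element to the lattice corresponds to adjoining a least or a greatest point to the poset, respectively. Passing to the pairs $b\le b'$ corresponds to multiplying the poset by a two-element chain. So the poset is interpretable in $\cI$. The displayed definitions of the $H_l$ and of $H'_k$ are first-order in their set arguments, and hence so are the operators.

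\subsection{Condition (E1) for $\A^\sharp$ in Proposition \ref{prop:M}}
\label{ssec:appB}

The least element $\vec d$ of $\A^\sharp$ above a given $\vec c\in\A^4$ is
\[
d_2=c_2,\quad d_1=c_1\vee\blacklozenge c_2,\quad d_4=c_4\vee\Diamond c_2,\quad d_3=c_3\vee\Diamond d_1\vee\blacklozenge d_4,
\]
and the greatest element of $\A^\sharp$ below $\vec c$ is
\[
d_3=c_3,\quad d_1=c_1\wedge\blacksquare c_3,\quad d_4=c_4\wedge\Box c_3,\quad d_2=c_2\wedge\Box d_1\wedge\blacksquare d_4 .
\]
Apply the first formula to the quadruples with an object concept in one coordinate and $\bot$ in the others. This gives a join-dense family in $\A^\sharp$, indexed by four copies of $A$. Dually, the second formula gives a meet-dense family indexed by four copies of $X$. For these families, each relation in \eqref{eq:rep} is a conjunction of four inequalities between fixed terms in $\bot,\top,\wedge,\vee,\Box,\Diamond,\blacklozenge,\blacksquare$, evaluated at an object concept and a feature concept. By induction on terms, their extensions are first-order definable in the context of the case $\mathsf{S4}$, and therefore in $\cI$.

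\end{document}
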